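# Minimal Perturbations to Normality, Estimated Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Frobenius distance from any complex square matrix to the normal matrices equals, within absolute constant factors, an explicit integral of traces of commutators of Cayley transforms. The estimate is asymptotically exact at normal matrices with distinct eigenvalues. With exact arithmetic and exact spectral decompositions, a normal matrix that is nearest within an absolute factor can be constructed at a cost polynomial in the order and logarithmic in the reciprocal of the relative self-commutator. The constants are not made explicit.

**Key words.** perturbation analysis, nearest normal matrix, almost commuting matrices

**AMS subject classifications.** 15A60, 15A27, 65F35, 47A55, 90C31

## 1. Introduction

How much must a matrix change to become normal? Grcar [8] showed that the size of a minimal perturbation to a root can be found asymptotically by linearizing the equations, provided their derivative is onto. The equation $A^*A=AA^*$ violates that hypothesis at every root, and its linearization can err by a factor that grows with the order of $A$.

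This paper gives a formula that is correct within absolute factors for every matrix of every order. Its main idea is to test the equation at all locations and on all scales of the complex plane. The proof also constructs a nearly minimal perturbation.

## 2. Approach

### 2.1. Introduction

Let $A=X+iY$ be a complex matrix of order $n$, with $X$ and $Y$ Hermitian, and let $F(A)=A^*A-AA^*=2i[X,Y]$. Write $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_2$ is the **Frobenius** norm, and $\|\cdot\|$ for the spectral norm. The size of the minimal perturbation is

$$\mu(A)=\min_{N:\,F(N)=0}\|A-N\|_2 . \tag{2.1}$$

It is also the distance from $(X,Y)$ to the commuting Hermitian pairs.

Ruhe [17] gave an iteration for this nonconvex problem; see [16] for a recent survey of nearness problems. To my knowledge, the published two-sided estimates of $\mu$ all lose at least a power of $n$. Henrici's departure from normality [11] lies between $\mu$ and $\sqrt n\,\mu$ by László [13]. Other measures are compared in [3], and He and Kressner [10] give a randomized estimate whose guarantee also depends on $n$.

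Bounds that do not depend on $n$ begin with Lin's theorem [14, 6]. Kachkovskiy and Safarov [12] prove that the spectral distance to normality is $O(\|F(A)\|^{1/2})$, and [7, 5, 1] treat the normalized Frobenius norm. Such bounds cannot be two-sided, because replacing $(X,Y)$ by $(tX,Y/t)$ preserves $F(A)$ while $\mu\to0$ as $t\to0$.

### 2.2. Equivalence Relations

Two relations measure the quality of an estimate. The second is from [8].

**Definition 2.1 (Uniform equivalence).** Nonnegative functions $f,g$ of square matrices are uniformly equivalent if there is one constant $C$ with $C^{-1}g(A)\le f(A)\le Cg(A)$ for all matrices of all orders.

**Definition 2.2 (Asymptotic equality).** They are asymptotically equal at $N_0$ if, for each $\epsilon>0$, the inequalities $(1-\epsilon)g\le f\le(1+\epsilon)g$ hold near $N_0$.

The linearized estimate is $\mu_1(A)=\min\{\|E\|_2: F(A)+DF(A)E=0\}$. It is not uniformly equivalent to $\mu$.

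**Lemma 2.3 (Failure of linearization).** *The nilpotent Jordan block has $\mu\le1$ and $\mu_1\ge\frac12\sqrt{n-1}$.*

*Proof.* Changing one corner entry makes $A$ unitary. With $H=\operatorname{diag}(1,\dots,n)$, every feasible $E$ satisfies
$$n-1=|\operatorname{tr}HF(A)|=2\,|\operatorname{Re}\operatorname{tr}E^*[A,H]|\le2\sqrt{n-1}\,\|E\|_2 .\qquad\square$$

### 2.3. An Estimate Equivalent to the Minimal Perturbation

For a location $(x,y)\in\mathbb R^2$ and a scale $\ell>0$, form the unitary matrices

$$U=\frac{X-x-i\ell}{X-x+i\ell},\qquad V=\frac{Y-y-i\ell}{Y-y+i\ell},\qquad K=UVU^*V^* .$$

Integrate over locations, scales, and directions in turn:

$$\tau_\ell(A)=\iint_{\mathbb R^2}\bigl|\operatorname{tr}(I-K)\bigr|\,dx\,dy,\qquad
\Omega(A)=\int_0^\infty\tau_\ell(A)\,\frac{d\ell}{\ell},\qquad
\nu(A)^2=\frac1{8\pi^4}\int_0^{2\pi}\Omega(e^{i\theta}A)\,d\theta .$$

**Theorem 2.4 (Size of the minimal perturbation).** *The functions $\nu$ and $\mu$ are uniformly equivalent. They are asymptotically equal at every normal matrix with distinct eigenvalues.*

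For the next theorem, an *operation* is an exact arithmetic operation, comparison, or rounding to an integer; an evaluation of one of finitely many fixed functions; or an exact spectral decomposition of a Hermitian or unitary matrix of order $n^{O(1)}$. Rounding errors and bit complexity are not studied here.

**Theorem 2.5 (Nearly minimal perturbation).** *There are an absolute constant $C$ and a deterministic algorithm that, for every nonnormal $A$, finds a normal $N$ with $\|A-N\|_2\le C\mu(A)$ in $n^{O(1)}\log\bigl(2n\|A\|^2/\|F(A)\|_2\bigr)$ operations.*

The real part of $\operatorname{tr}(I-K)$ measures the size of $[U,V]$. The imaginary part detects the winding number obstruction of Exel and Loring [4]. The modulus accounts for both. **Table 1** gives the plan of the proofs. Throughout, $C$ denotes constants independent of the matrices and their order.

**Table 1.** *The statements and their hypotheses.*

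| statement | hypothesis | section |
|---|---|---|
| $\nu\le C\mu$ | none | 3 |
| $\nu/\mu\to1$ | $A$ tends to a normal matrix with distinct eigenvalues | 4 |
| $\mu\le C\nu$ | none | 5 |
| construction of $N$ | exact operations | 6 |

## 3. First Inequality, $\nu\le C\mu$

The real part of the trace is compared with its linearization at a nearest normal matrix. The imaginary part is controlled by differentiating along a path from that matrix.

### 3.1. Real and Imaginary Parts

With $R=(X-x+i\ell)^{-1}$,

$$U-I=-2i\ell R=-2\ell\int_0^\infty e^{-\ell s}e^{is(X-x)}\,ds,\qquad \int_{\mathbb R}R^*R\,dx=\frac\pi\ell\,I, \tag{3.1}$$

and likewise for $V$. Since $K$ is unitary, $\operatorname{Re}\operatorname{tr}(I-K)=\frac12\|[U,V]\|_2^2$. Put $G_{s,t}(A)=[e^{isX},e^{itY}]$. Plancherel's theorem gives

$$\rho_\ell(A):=\frac12\iint\|[U,V]\|_2^2\,dx\,dy=32\pi^2\ell^4\int_0^\infty\!\!\int_0^\infty e^{-2\ell(s+t)}\|G_{s,t}(A)\|_2^2\,ds\,dt. \tag{3.2}$$

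**Lemma 3.1 (Variation of the imaginary part).** *For any matrices $B,E$, the integral $\iint|\operatorname{Im}\operatorname{tr}K(B+E)-\operatorname{Im}\operatorname{tr}K(B)|\,dx\,dy$ is at most each of*
$$C\ell^{-1}\|E\|\max_{0\le u\le1}\rho_\ell(B+uE)\qquad\text{and}\qquad C\ell\,\|E\|_1 .$$

*Proof.* Write $E=E_1+iE_2$ with Hermitian $E_1,E_2$, and differentiate along $B+uE$. Exchanging $U$ and $V$ replaces $K$ by $K^*$, so it suffices to treat the variation of $U$.

Here $\dot U=iHU$ with $H=2\ell RE_1R^*$, and its contribution to $\operatorname{tr}\dot K$ is $i\operatorname{tr}H(K-V^*KV)$. Let $D=[U,V][U,V]^*=2I-K-K^*$. The imaginary part of the contribution is
$$\tfrac12\operatorname{tr}H(V^*DV-D). \tag{3.3}$$
Its modulus is at most $\|H\|\operatorname{tr}D\le2\ell^{-1}\|E_1\|\,\|[U,V]\|_2^2$, which gives the first bound.

The modulus of (3.3) is also at most $\ell\operatorname{tr}\bigl(R|E_1|R^*(D+V^*DV)\bigr)$. With $v=V-I$ one has $D\le2Uvv^*U^*+2vv^*$, so $\int D\,dy\le16\pi\ell I$ by (3.1). The same holds for $V^*DV=[V^*,U][V^*,U]^*$. Integrating next in $x$ gives $32\pi^2\ell\|E_1\|_1$. $\square$

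### 3.2. Linearization at a Root

Let $N=\operatorname{diag}(z_j)$ and $E=E_1+iE_2$. Let $\lambda_\ell$ be the right side of (3.2) with $G_{s,t}(A)$ replaced by $DG_{s,t}(N)E$. For each pair $j,k$ with $z_j\ne z_k$, write $z_j-z_k=a+ib$, let $\theta_{jk}$ be its argument, and put
$$\gamma_{jk}=\frac{|a(E_2)_{jk}-b(E_1)_{jk}|}{|z_j-z_k|}.$$
Then $\sum\gamma_{jk}^2\le\|E\|_2^2$. The numerator is half the modulus of an entry of $DF(N)E$, so $\gamma_{jk}$ is unchanged when $N$ and $E$ are both multiplied by $e^{i\theta}$.

**Lemma 3.2 (Linearized integral).**
$$\int_0^\infty\lambda_\ell\,\frac{d\ell}\ell=4\pi^2\sum\gamma_{jk}^2\,\kappa(\theta_{jk}),\qquad\text{where}\quad \kappa(\theta)=\frac{\log\cot^2\theta}{\cos2\theta}.$$
*The function $\kappa$ has period $\pi/2$ and mean value $\pi$.*

*Proof.* The $(j,k)$ entry of the derivative of $[U,V]$ is $a(E_2)_{jk}-b(E_1)_{jk}$ times the divided differences of the two Cayley transforms. The squared modulus of the first divided difference has integral $8\pi\ell/(a^2+4\ell^2)$ in $x$, and similarly for the second. Hence
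$$\lambda_\ell=\sum\gamma_{jk}^2\,\frac{32\pi^2\ell^2(a^2+b^2)}{(a^2+4\ell^2)(b^2+4\ell^2)}. \tag{3.4}$$
The substitution $u=4\ell^2$ gives the formula. The substitution $t=\tan\theta$ gives $\int_0^{\pi/2}\kappa=\int_0^\infty 2\log t/(t^2-1)\,dt=\pi^2/2$. $\square$

The remainder is measured by a sum over all eigenvalues $\eta$ of $E_1$ and $E_2$:
$$r_\ell=\sum_\eta\min\{\eta^4/\ell^2,\ \ell|\eta|\},\qquad\int_0^\infty r_\ell\,\frac{d\ell}\ell=\frac32\|E\|_2^2 . \tag{3.5}$$

**Lemma 3.3 (Uniform remainder).** *At $A=N+E$ one has $\tau_\ell\le C(\lambda_\ell+r_\ell)$. If $\ell\ge\|E\|$, then also*
$$|\rho_\ell^{1/2}-\lambda_\ell^{1/2}|\le Cr_\ell^{1/2},\qquad 0\le\tau_\ell-\rho_\ell\le C\ell^{-1}\|E\|\,(\lambda_\ell+r_\ell). \tag{3.6}$$

*Proof.* Split $E=E'+E''$, where $E'$ retains the eigenvalues of $E_1$ and $E_2$ of modulus at most $\ell$. Then $\|E'\|\le2\ell$ and $\ell^{-2}\|E'\|_4^4+\ell\|E''\|_1\le Cr_\ell$.

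Let $G=G_{s,t}(N+uE'+u'E'')$ with $u,u'\in[0,1]$. Duhamel's formula and Hölder's inequality give
$$G=u\,DG_{s,t}(N)E+G_2+G_1,\qquad\|G_2\|_2\le C(s+t)^2\|E'\|_4^2,\quad\|G_1\|_1\le C(s+t)\|E''\|_1 .$$
Here $G_2$ is the second-order Taylor remainder in the direction $uE'$. The term $G_1$ consists of the change caused by $u'E''$ and the correction $-u\,DG_{s,t}(N)E''$.

Because $\|G\|\le2$, one has $\|G\|_2^2\le\|G\|_2\|G-G_1\|_2+2\|G_1\|_1$, and so $\|G\|_2^2\le\|G-G_1\|_2^2+4\|G_1\|_1$. Substitution in (3.2) yields
$$\rho_\ell(N+uE'+u'E'')\le C(\lambda_\ell+r_\ell).$$

The imaginary part vanishes at $N$. Apply the first bound of Lemma 3.1 from $N$ to $N+E'$, and the second from $N+E'$ to $N+E$. This proves the bound on $\tau_\ell$. If $\ell\ge\|E\|$, then $E''=0$ and $G_1=0$, and the same steps give (3.6). $\square$

### 3.3. Proof of the First Inequality

**Theorem 3.4.** *Every $A$ satisfies $\nu(A)\le C\mu(A)$.*

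*Proof.* Let $N$ be a nearest normal matrix, diagonal without loss of generality, and let $E=A-N$. By Lemmas 3.2 and 3.3 and by (3.5),
$$\Omega(e^{i\theta}A)\le C\sum\gamma_{jk}^2\,\kappa(\theta+\theta_{jk})+C\mu(A)^2,\qquad\sum\gamma_{jk}^2\le\mu(A)^2 . \tag{3.7}$$
Integrate in $\theta$. $\square$

## 4. Asymptotic Equality

**Lemma 4.1 (Fine scales).** *If $Z$ is unitary and $ZYZ^*$ commutes with $X$, then $\tau_\ell(A)\le Cn^2\ell^2\|Z-I\|$.*

*Proof.* Let $u=U-I$ and $v=V-I$. These matrices are normal, so $\operatorname{tr}(K-I)=\operatorname{tr}([u,v]u^*v^*)$. Also $[u,v]=[u,v-ZvZ^*]$. Thus $|\operatorname{tr}(K-I)|\le4\|Z-I\|\,\|u\|_2^2\|v\|_2^2$. Integrate using (3.1). $\square$

**Theorem 4.2.** *If $N_0$ is normal with distinct eigenvalues, then $\nu$ and $\mu$ are asymptotically equal at $N_0$.*

*Proof.* Both functions vanish on normal matrices, so let nonnormal $A$ tend to $N_0$. Choose $N$ and $E$ as in Theorem 3.4 and put $\epsilon=\|E\|_2=\mu(A)$. The eigenvalue gaps of $N$ stay bounded away from zero.

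Minimality under changes of the eigenvalues of $N$ makes the diagonal of $E$ vanish. Minimality under unitary conjugation gives $a(E_1)_{jk}+b(E_2)_{jk}=0$. Hence $\sum\gamma_{jk}^2=\epsilon^2$. Evaluate all quantities at $e^{i\theta}N$ and $e^{i\theta}E$. By Lemma 3.2,
$$\int_0^{2\pi}\!\!\int_0^\infty\lambda_\ell\,\frac{d\ell}\ell\,d\theta=8\pi^4\epsilon^2 .$$

Fix $M\ge1$. For $\ell\ge M\epsilon$ one has $r_\ell\le\epsilon^4/\ell^2$. By (3.6) and the Cauchy–Schwarz inequality, the integral of $|\tau_\ell-\lambda_\ell|$ over these scales and all $\theta$ is at most $C\epsilon^2/M$.

The scales $\ell\le M\epsilon$ contribute $o(\epsilon^2)$ to both integrals. For $\lambda_\ell$, formula (3.4) shows that the coefficient of $\gamma_{jk}^2$ is the part of a fixed convergent integral over $\ell\le M\epsilon/|z_j-z_k|$. For $\tau_\ell$, observe that for all but finitely many $\theta$ both Hermitian parts of $e^{i\theta}N_0$ have simple spectra. For those $\theta$, Lemma 4.1 applies with $Z\to I$. Some $Z$ exists for every $\theta$, and $\|Z-I\|\le2$, so dominated convergence applies.

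Thus $\limsup|\nu^2/\mu^2-1|\le C/M$ for every $M$. $\square$

## 5. Second Inequality, $\mu\le C\nu$

An approximate joint eigenbasis of $X$ and $Y$ is improved one scale at a time, from fine to coarse. Passing from scale $\ell$ to $L\ell$ multiplies the cost of an error by $L^2$. The main point is that the errors inherited from the previous scale can be reduced by a factor of order $L^{-4}$, so they do not accumulate.

Sections 5.1–5.4 work at unit scale, with
$$w=\int_1^2\tau_\ell(A)\,\frac{d\ell}\ell .$$
Let $\chi$ be the indicator function of $(\frac12,\infty)$.

### 5.1. Functions of Two Matrices

**Lemma 5.1 (Reordering words).** *Let $U,V$ be unitary and let $\tau=|\operatorname{tr}(I-UVU^*V^*)|$. Suppose $W,W'$ are words of length at most $k$ in $U^{\pm1},V^{\pm1}$ with the same two exponent sums. Then*
$$\|W-W'\|\le Ck^2\|[U,V]\|,\qquad\|W-W'\|_2\le Ck^2\sqrt\tau,\qquad|\operatorname{tr}(W-W')|\le Ck^4\tau .$$

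*Proof.* Let $D=UVU^*V^*-I$, so that $[U,V]=DVU$ and $\|D\|_2^2\le2\tau$. A word with exponent sums $(a,b)$ is brought to $U^aV^b$ by at most $k^2$ exchanges of adjacent letters. Each exchange changes it by a term $\pm W_1DW_2$, where $W_1W_2$ has length $O(k)$ and exponent sums $(a,b)$. The first two bounds follow.

By the second bound and the Cauchy–Schwarz inequality,
$$\operatorname{tr}(W_1DW_2)=t_{ab}+O(k^2\tau),\qquad t_{ab}=\operatorname{tr}(U^aV^bD).$$
Now $|t_{00}|=\tau$. If $a\ne0$, then $0=\operatorname{tr}([U^a,V]V^{b-1})$ expands into $|a|$ such traces, all with the same sign. Hence $t_{ab}=O(k^2\tau)$. If $a=0\ne b$, use $\operatorname{tr}([U,V^b]U^{-1})=0$ instead. Summing over the exchanges proves the third bound. $\square$

Let $\mathcal S$ consist of the smooth functions on $\mathbb R^2$ that are constant outside a compact set. For $f\in\mathcal S$ and $c=(p,q)$, define
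$$f_c=\sum_{\xi,\eta}f(\xi-p,\eta-q)\,1_{\{\xi\}}(X)\,1_{\{\eta\}}(Y),$$
where $\xi$ and $\eta$ run over the eigenvalues of $X$ and $Y$. Matrix-valued functions are treated entrywise. Part 2 of the next lemma is an approximate form of the relation between the Bott index and the winding number [15, 4].

**Lemma 5.2 (Approximate functional calculus).** *The following hold with constants depending only on the functions.*

1. *Let $f,g\in\mathcal S$. Then $\|f_c\|\le C$. If $\Delta_c$ is $f_cg_c-(fg)_c$ or $(f_c)^*-(\bar f)_c$, then $\sum_{c\in\mathbb Z^2}\|\Delta_c\|_2^2\le Cw$ and $\|\Delta_c\|\le C\|[X,Y]\|$.*
2. *Let $e$ be a $2\times2$ matrix over $\mathcal S$ whose values are orthogonal projections of rank one. Then $\sum_{c\in\mathbb Z^2}|\operatorname{rank}\chi(\operatorname{Re}e_c)-n|\le Cw$. The sum is zero if $\|[X,Y]\|$ is less than a positive constant.*

*Proof.* Take any $(x,y,\ell)$ in the box $(c+[0,1]^2)\times[1,2]$. The two Cayley transforms turn $f(\cdot-c)$ into a smooth function on the torus. Therefore $f_c=\sum\hat f_{ab}U^aV^b$, where the coefficients decay faster than every power, uniformly over the box and in $c$.

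(Part 1.) The matrix $\Delta_c$ is a combination of differences $W-W'$ with rapidly decaying coefficients. Lemma 5.1 gives $\|\Delta_c\|_2^2\le C|\operatorname{tr}(I-K)|$. Average over the box and sum over $c$. The norm bound follows from $\|[U,V]\|\le4\|[X,Y]\|$.

(Part 2.) Let $h=\operatorname{Re}e_c$. Since $3e^2-2e^3=e$ and $\operatorname{tr}e_c=n$, the same argument gives
$$\|h^2-h\|_2^2+|\operatorname{tr}(3h^2-2h^3)-n|\le C|\operatorname{tr}(I-K)| .$$
Use the scalar inequality $|\chi(t)-3t^2+2t^3|\le C(t^2-t)^2$, and again average and sum.

If $\|[X,Y]\|$ is small, then $\|h^2-h\|<\frac14$ for every real $c$, so $\operatorname{rank}\chi(h)$ is constant in $c$. It equals $n$ for distant $c$. $\square$

### 5.2. Band Matrices

A *lattice space* is a finite-dimensional Hilbert space with an orthogonal decomposition labelled by points $c=(p,q)\in\mathbb Z^2$. Its coordinate operators $\mathsf x,\mathsf y$ multiply by $p,q$. Distances between labels are taken in the maximum norm.

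For a map $T$ between lattice spaces, $T_{\le r}$ retains the blocks whose labels differ by at most $r$, and $T_{>r}=T-T_{\le r}$. The map has *bandwidth* $r$ if $T_{>r}=0$. Put $\partial_1T=\mathsf xT-T\mathsf x$ and $\partial_2T=\mathsf yT-T\mathsf y$. Let $\#_\epsilon T$ count the singular values greater than $\epsilon$ in all the individual blocks of $T$.

**Lemma 5.3 (Truncation, smoothing, and pruning).**

1. *For every $T$, $\|T_{\le r}\|$ is at most $(2r+1)^2$ times the largest norm of a block.*
2. *For $r\ge1$ there is a map $M_rT$ of bandwidth $r$ with $\|M_rT\|_p\le\|T\|_p$ for all $p$ and $\|M_rT-T\|\le Cr^{-1}\max_j\|\partial_jT\|$.*
3. *If $T$ has bandwidth $r$, there is a block diagonal projection $S$ with $\operatorname{rank}S\le\#_\epsilon T$ and $\|T(I-S)\|\le(2r+1)^2\epsilon$.*

*Proof.* For part 1, sum over the block diagonals. For part 2, average $e^{i(s\mathsf x+t\mathsf y)/r}Te^{-i(s\mathsf x+t\mathsf y)/r}$ against a fixed probability density with finite first moment and Fourier transform supported in $[-1,1]^2$. This multiplies each block by a scalar. For part 3, project onto the span of the right singular vectors that were counted, and use part 1. $\square$

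The next construction uses a quadratic partition of unity, as in [2, 12]. Fix a smooth real $\varphi$ supported in $[-1,1]$ with $\sum_p\varphi(t-p)^2=1$. Let $\Phi(x,y)=\varphi(x)\varphi(y)$. Then $\Phi_c=\varphi_p\psi_q$, where $\varphi_p=\varphi(X-p)$ and $\psi_q=\varphi(Y-q)$.

Let $\mathcal K$ have one copy of $\mathbb C^n$ for each of the $O(n^2)$ lattice points within distance $10$ of $\operatorname{spec}X\times\operatorname{spec}Y$. Define isometries $J,J':\mathbb C^n\to\mathcal K$ and a projection $P$ by
$$Jv=(\Phi_cv)_c,\qquad J'v=(\Phi_c^*v)_c,\qquad P=JJ^* .$$

**Lemma 5.4 (Lattice embedding).**
$$\|J-J'\|_2^2+\|P_{>2}\|_2^2\le Cw,\qquad\|P_{>2}\|\le C\|[X,Y]\|,$$
$$\|\mathsf xJ-JX\|+\|\mathsf yJ-JY\|\le2+C\|[X,Y]\| .$$

*Proof.* Lemma 5.2 bounds $\|J-J'\|_2$. The blocks of $JJ^*$ vanish for $|q-q'|\ge2$, and those of $J'J'^*$ vanish for $|p-p'|\ge2$. Thus $P_{>2}$ is the part of $JJ^*-J'J'^*$ with $|q-q'|\le2$, minus its part of bandwidth $2$. Retaining one value of $q-q'$ does not increase either norm. So $P_{>2}$ is bounded by a constant times $J-J'$ in both norms.

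For $|\xi|\le\pi$ let $f_\xi(t)=\sum_pe^{ip\xi}\varphi(t-p)$. This is $e^{it\xi}$ times a smooth periodic function. Its Fourier expansion gives $\|[f_\xi(H),B]\|\le C\|[H,B]\|$ for Hermitian $H$ and arbitrary $B$. Averaging $|[f_\xi(X),f_\eta(Y)]|^2$ and $|[X,f_\eta(Y)]|^2$ over $\xi,\eta$ shows that
$$\|J-J'\|^2+\Bigl\|\sum_q|[X,\psi_q]|^2\Bigr\|\le C\|[X,Y]\|^2 .$$
The last assertion follows because the blocks of $\mathsf xJ-JX$ are $(p-X)\varphi_p\psi_q+\varphi_p[X,\psi_q]$, and those of $\mathsf yJ-JY$ are $\varphi_p(q-Y)\psi_q$. $\square$

### 5.3. Tiles with Few Defects

The partition of unity is now rounded to projections. The method of puncturing the cells of a grid and then cutting its edges is due to Friis and Rørdam [6]. Here it is carried out modulo an ideal that counts defects, and Lemma 5.2(2) removes the obstruction to puncturing.

**Lemma 5.5 (Tiles).** *From $X,Y$ one can construct, in $n^{O(1)}$ operations, a lattice space $\mathcal E$ and a map $T:\mathcal E\to\mathcal K$ of bandwidth $1$ with $\|T\|\le9$, such that the following holds. For every $\epsilon>0$ there are $C_\epsilon,\delta_\epsilon>0$, depending only on $\epsilon$, for which*
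$$\#_\epsilon(T^*T-I)+\#_\epsilon(TT^*-P_{\le2})\le C_\epsilon w, \tag{5.1}$$
*and for which the left side is zero whenever $\|[X,Y]\|\le\delta_\epsilon$.*

*Proof.* Steps 2–4 specify a construction for each individual pair $X,Y$. Suppose the conclusion fails for some $\epsilon$. Then for each $m\ge1$ there is a pair of one of two kinds:

- the left side of (5.1) exceeds $mw$, in which case put $w_m=w$;
- the left side is positive and $\|[X,Y]\|\le1/m$, in which case put $w_m=0$.

It suffices to show that the left side is at most $Cw_m$ for all large $m$.

(Step 1. A quotient algebra.) Consider the $C^*$-algebra of bounded families $a=(a_{m,c})$, $c\in\mathbb Z^2$, where $a_{m,c}$ has the order of the $m$th pair. Let $\mathcal I$ consist of the families with this property: for each $\epsilon'>0$ there is $C$ such that, for all large $m$, the matrices $a_{m,c}$ together have at most $Cw_m$ singular values greater than $\epsilon'$.

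The singular value inequalities for sums and products show that $\mathcal I$ is a closed two-sided ideal. Let $\mathcal B$ be the quotient. The shifts $(\sigma_ka)_{m,c}=a_{m,c+k}$ act on it.

By Lemma 5.2(1), $f\mapsto(f_c)$ induces a unital $*$-homomorphism $\pi:\mathcal S\to\mathcal B$. It is contractive because $(M^2-|f|^2)^{1/2}\in\mathcal S$ whenever $M>\sup|f|$. It therefore extends to continuous functions having a limit at infinity. Moreover $\sigma_k\pi(f)=\pi(f(\cdot-k))$.

(Step 2. Puncturing the cells.) Identify $\mathbb R^2$ with $\mathbb C$. Let $o=(1+i)/2$ and $\omega(z)=(z-o)/|z-o|$. Fix a smooth function $\alpha$ of $|z-o|$ with values in $[0,\pi/2]$. Require that it vanish only at $o$, to infinite order there, and equal $\pi/2$ for $|z-o|\ge\frac14$. Put
$$r=\sin\alpha,\qquad s=\cos\alpha,\qquad e=\begin{pmatrix}r^2&rs\bar\omega\\ rs\omega&s^2\end{pmatrix}.$$

For each $c$ choose a partial isometry $\binom{v'}{v}:\mathbb C^n\to\mathbb C^{2n}$ of the greatest possible rank with image in that of $\chi(\operatorname{Re}e_c)$. Multiply it on the right by a unitary matrix to make $v'\ge0$. The family $\chi(\operatorname{Re}e_c)$ represents $\pi(e)$, since $|\chi(t)-t|\le2|t^2-t|$. By Lemma 5.2(2), the column becomes an isometry over $\mathcal B$ with range projection $\pi(e)$. Consequently, in $\mathcal B$,
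$$v'=\pi(r),\qquad v^*v=vv^*=\pi(s^2),\qquad v\,\pi(r)=\pi(rs\omega).$$

So $v$ is normal and commutes with $\pi(r)$. Multiples of $r$ are dense among the functions that vanish at $o$. Hence
$$v\,\pi(f)=\pi(f)\,v=\pi(fs\omega)\qquad\text{whenever }f(o)=0. \tag{5.2}$$
In particular, $v$ commutes with every $\pi(f)$, and $v=v\pi(f)$ if $f=1$ on the support of $s$. Distinct shifts of $v$ are therefore orthogonal.

Let $\Sigma$ be the plane with each point $o+k$, $k\in\mathbb Z^2$, replaced by its circle of directions. The $C^*$-algebra generated by $\pi(C_0(\mathbb R^2))$ and the $\sigma_kv$ is commutative. Each of its characters restricts to evaluation at some point $z$. Its value on $\sigma_kv$ is $(s\omega)(z-k)$ if $z\ne o+k$, by (5.2), and has modulus one otherwise. Each character is thus evaluation at a point of $\Sigma$. It follows that $\pi$ extends to $C_0(\Sigma)$, compatibly with shifts, with $\pi(s\omega)=v$.

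The new elements have explicit representatives. Take polar decompositions $v=\Theta|v|$ with $\Theta$ unitary. Then $\Theta\pi(sf)=\pi(\omega sf)$. Iteration and approximation by trigonometric polynomials give
$$\pi(g(\omega)s)=g(\Theta)\,\pi(s)\qquad\text{for continuous $g$ on the circle.} \tag{5.3}$$

(Step 3. Cutting the edges.) Let $\Gamma$ be the union of the integer grid lines. Fix a smooth nondecreasing $\zeta:\mathbb R\to\mathbb R$ with $\zeta(t+1)=\zeta(t)+1$, with $\zeta=0$ near $0$, and with $\zeta(t)=t$ on $[\frac14,\frac34]$. Define $\Psi:\Sigma\to\Gamma$ by applying $\zeta$ to both coordinates, projecting each cell from its center onto its boundary, and applying $\zeta$ to both coordinates again. Then $\pi'(f)=\pi(f\circ\Psi)$ is a $*$-homomorphism on $C_0(\Gamma)$ that respects shifts.

Three functions on $\Gamma$ are needed. Let $f_0$ be linear on edges, equal to $1$ at the origin and $0$ at the other vertices. Let $k_1,k_2$ be the unit lattice vectors. For $j=1,2$, let $f_j(tk_j)=e^{2\pi it}-1$ for $0\le t\le1$, and let $f_j=0$ elsewhere.

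Each $f_j\circ\Psi$ is smooth away from the centers, and depends only on the direction within distance $\frac14$ of a center. It is therefore a smooth compactly supported function plus finitely many translates of functions $g(\omega)s$. Thus (5.3) supplies representatives for all three elements $\pi'(f_j)$.

For $j=1,2$, take the unitary polar factors of the representative of $1+\pi'(f_j)$, and then their principal logarithms. This gives Hermitian $H_j$ with $\|H_j\|\le\frac12$ and $e^{2\pi iH_j}=1+\pi'(f_j)$. With the function $g(t)=t/(e^{2\pi it}-1)$, continuous on $[-\frac12,\frac12]$,
$$H_j=g(H_j)\,\pi'(f_j)=\pi'(f_j)\,g(H_j). \tag{5.4}$$
For any $f$, the element $\pi'(f_jf)$ is a continuous function of $e^{2\pi iH_j}$. So (5.4) shows that $H_j$ commutes with $\pi'(f)$. It also shows that the elements $\sigma_kH_j$ belonging to distinct edges have product zero. Put
$$\Pi=\pi'(f_0)+\sum_{j=1,2}(H_j-\sigma_{-k_j}H_j),\qquad\Pi^k=\sigma_k\Pi .$$

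Evaluate a character of the commutative algebra generated by $\pi'(C_0(\Gamma))$ and the $\sigma_kH_j$. By (5.4) it lies over a point of $\Gamma$. Over a vertex, all $\sigma_kH_j$ vanish, one $\Pi^k$ is $1$, and the others are $0$. Over the interior point $t$ of an edge, only the $H$ of that edge is nonzero, and its value is $t$ or $t-1$. The two endpoints then receive $1-t+H$ and $t-H$, which are $0$ and $1$ in some order.

Hence the $\Pi^k$ are mutually orthogonal projections, and $\sum_k\Pi^k\pi'(f)=\pi'(f)$ for compactly supported $f$. By (5.4), $\pi(f)\Pi=0$ whenever $f$ vanishes on $[-1,1]^2$. With $\phi_k=\sigma_k\pi(\Phi)$, these facts give
$$\phi_j\Pi^k=0\ \text{ if }|j-k|>1,\qquad\sum_{|j|\le1}\Pi\phi_j^2=\Pi,\qquad\sum_{|j|\le1}\phi_0\Pi^j=\phi_0. \tag{5.5}$$
The last identity uses $\phi_0=\phi_0\pi'(f)$ for any compactly supported $f$ equal to $1$ on $\Gamma\cap[-1,1]^2$.

(Step 4. The band matrix.) Apply $\chi$ to the Hermitian part of the representative of $\Pi$ just constructed. This gives projections $\Pi_c$ that represent $\Pi$. They vanish when $c$ is farther than $2$ from $\operatorname{spec}X\times\operatorname{spec}Y$, so only $O(n^2)$ of them need to be computed.

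Let $\mathcal E=\bigoplus_c\operatorname{im}\Pi_c$. Let the $(c',c)$ block of $T$ be $\Phi_{c'}\Pi_c$ if $|c-c'|\le1$, and zero otherwise. By (5.5), the $k$th block diagonals of $T^*T$ and $TT^*$ represent
$$\sum_j\Pi\phi_j^2\Pi^k=\Pi\Pi^k\qquad\text{and}\qquad\sum_j\phi_0\Pi^j\phi_k=\phi_0\phi_k .$$
The $k$th block diagonals of $I$ and $P$ represent the same elements. Thus each of the finitely many block diagonals counted in (5.1) belongs to $\mathcal I$, which is the required contradiction. $\square$

**Corollary 5.6 (Opening a gap).** *There is a Hermitian $h$ on $\mathcal K$ of bandwidth $2$, with spectrum within $\frac14$ of $\{0,1\}$, such that $\|h-P\|_2^2\le Cw$.*

*Proof.* Take $\epsilon=1/200$ in Lemma 5.5. Lemma 5.3(3) gives $S$ of rank at most $Cw$ with $\|(T^*T-I)(I-S)\|\le\frac18$. The spectrum of $T(I-S)T^*$ is then within $\frac18$ of $\{0,1\}$.

Split the singular values of each block at $\epsilon$ to write $TT^*-P_{\le2}=D+D'$. Here $D$ is Hermitian of bandwidth $2$ with $\|D\|\le\frac18$, while $\|D'\|\le C$ and $\operatorname{rank}D'\le Cw$. Set $h=T(I-S)T^*-D$. Then $h-P=D'-TST^*-P_{>2}$, and Lemma 5.4 finishes the proof. $\square$

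The next corollary is a form of the theorem of Kachkovskiy and Safarov [12]. It is derived here because Theorem 2.5 needs its construction.

**Corollary 5.7 (Small commutators).** *There is an absolute $\delta>0$ with this property. If $\|[X,Y]\|\le\delta$, then $G=J^*T:\mathcal E\to\mathbb C^n$ is a bijection with singular values in $[\frac12,2]$, and $\|XG-G\mathsf x\|+\|YG-G\mathsf y\|\le C$.*

*Proof.* By Lemmas 5.3–5.5, $\|T^*T-I\|$ and $\|TT^*-P\|$ are as small as desired when $\delta$ is small. Then $GG^*=J^*TT^*J$ and $G^*G=T^*PT$ are both near the identity. The last bound follows from Lemma 5.4 and the bandwidth of $T$. $\square$

### 5.4. Improving a Basis

A *labelled basis* $\mathcal F$ is an orthonormal basis $e_1,\dots,e_n$ of $\mathbb C^n$ together with points $z_j=x_j+iy_j$. Its error beyond distance $r$ is
$$B(\mathcal F,r)=\sum_j\|1_{|X-x_j|>r}\,e_j\|^2+\|1_{|Y-y_j|>r}\,e_j\|^2\ \le\ 2n .$$
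The normal matrix $N=\sum z_je_je_j^*$ satisfies
$$\|A-N\|_2^2=\int_0^\infty2r\,B(\mathcal F,r)\,dr. \tag{5.6}$$
Put $d(\mathcal F,\mathcal F')^2=\sum_j\|e_j-e_j'\|^2+\#\{j:z_j\ne z_j'\}$. Comparing the terms for each $j$ gives, for every $r$,
$$\bigl|B(\mathcal F,r)^{1/2}-B(\mathcal F',r)^{1/2}\bigr|\le\sqrt2\,d(\mathcal F,\mathcal F'). \tag{5.7}$$

Let $\mathcal E(\mathcal F)$ be $\mathbb C^n$ with its $j$th coordinate labelled by $z_j$ rounded to the lattice. Let $Z:\mathcal E(\mathcal F)\to\mathcal K$ have columns $Je_j$. Then
$$\|Z_{>2}\|_2^2\le2B(\mathcal F,1)+Cw,\qquad B(\mathcal F,r+2)\le3\|Z_{>r}\|_2^2+Cw. \tag{5.8}$$
Indeed, the part of $Je_j$ with second label $q$ has norm $\|\psi_qe_j\|$, and the part of $J'e_j$ with first label $p$ has norm $\|\varphi_pe_j\|$. Both inequalities follow from the support of $\varphi$ and from $\|J-J'\|_2^2\le Cw$.

**Lemma 5.8 (Improvement).** *There are absolute constants $L\ge2$ and $C$ with the following property. From any labelled basis $\mathcal F$, with $b=B(\mathcal F,1)$, one can construct in $n^{O(1)}$ operations a labelled basis $\mathcal F'$ such that*
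$$d(\mathcal F,\mathcal F')^2\le C(b+w),\qquad B(\mathcal F',L)\le\frac b{2L^2}+Cw .$$

*Proof.* Let $\beta=b+w$. The constants below do not depend on $L$, which is chosen last. Call a map $H$ between lattice spaces *smooth* if $\|\partial_j^kH\|\le C$, and *small* if $\|\partial_j^kH\|_2^2\le C\beta$, for $j=1,2$ and $k=0,1,2$. The following rules are used a fixed number of times.

- A map of bounded bandwidth is smooth if $\|H\|\le C$, and small if $\|H\|_2^2\le C\beta$.
- Products of smooth maps are smooth, and the product of a smooth map and a small map is small, by Leibniz's rule.
- A function bounded and holomorphic within a fixed distance of the spectrum of a smooth Hermitian map gives a smooth map, by Cauchy's formula.
- A smooth map of rank at most $C\beta$ is small, since $\operatorname{rank}\partial_j^kH\le3\operatorname{rank}H$.

The reason for taking two derivatives is that every small map satisfies
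$$\|H_{>r}\|_2^2\le r^{-4}\bigl(\|\partial_1^2H\|_2^2+\|\partial_2^2H\|_2^2\bigr)\le Cr^{-4}\beta. \tag{5.9}$$

(Step 1. A smooth projection.) Take $h$ from Corollary 5.6 and let $P'=\chi(h)$, which is smooth. The banded map $h^2-h$ has squared Frobenius norm at most $Cw$. Also $P'-h=(h^2-h)g(h)$, where $g(t)=1/(1-t)$ near $0$ and $g(t)=-1/t$ near $1$. Hence $P'-h$ is small, and
$$|\operatorname{rank}P'-n|\le\|P'-P\|_2^2\le Cw. \tag{5.10}$$

Let $Z_0=Z_{\le2}$. It is smooth, and $\|Z-Z_0\|_2^2\le C\beta$ by (5.8). Since $Z^*Z=I$ and $PZ=Z$, the banded maps $Z_0^*Z_0-I$ and $hZ_0-Z_0$ are small. So $Z_1=P'Z_0$ is smooth, and both $Z_1-Z_0$ and $D=Z_1^*Z_1-I$ are small.

(Step 2. Keeping most vectors.) Since $D$ is smooth, Lemma 5.3(2) gives a map of bounded bandwidth within $\frac14$ of $D$ in norm, with squared Frobenius norm at most $C\beta$. For any map, $\#_\epsilon H\le\|H\|_2^2/\epsilon^2$. Lemma 5.3(3) therefore gives a block diagonal projection $S$ with
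$$\operatorname{rank}S\le C\beta,\qquad\|D(I-S)\|\le\tfrac12 .$$

Within each label choose a coordinate subspace of the same dimension as the image of $S$. Map it onto that image by a unitary that is the identity on the orthogonal complement of their sum. This gives a block diagonal unitary $O$ with $\operatorname{rank}(O-I)\le2\operatorname{rank}S$, so $O-I$ is small.

Let $\mathcal E_1$ be spanned by the remaining coordinates, and let $Z_2=Z_1O|_{\mathcal E_1}$. Then $Z_2^*Z_2-I$ is small and has norm at most $\frac12$. Hence
$$W_1=Z_2(Z_2^*Z_2)^{-1/2}$$
is a smooth isometry into $\operatorname{im}P'$, and $W_1-Z_0|_{\mathcal E_1}$ is small.

(Step 3. Replacing the other vectors.) The projection $Q=P'-W_1W_1^*$ is smooth, and its rank is at most $C\beta$ by (5.10). A localized basis of its image comes from the compressed coordinates, as in [9]. They satisfy
$$\|[Q\mathsf xQ,Q\mathsf yQ]\|\le2\|\partial_1Q\|\,\|\partial_2Q\|\le C .$$
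Divide them by a sufficiently large fixed integer, apply Corollary 5.7 on $\operatorname{im}Q$, and multiply the resulting labels by that integer. This gives a bijection $G:\mathcal E_2\to\operatorname{im}Q$ with singular values in $[\frac12,2]$. As a map into $\mathcal K$ it has $\|\partial_jG\|\le C$, because $(I-Q)\mathsf xQ$ and $(I-Q)\mathsf yQ$ are bounded.

For a sufficiently large fixed $r_0$, the smooth map $QM_{r_0}G$ is within $\frac14$ of $G$. Its polar factor $W_2$ is a smooth isometry onto $\operatorname{im}Q$. Its rank is at most $C\beta$, so it is small.

(Step 4. Returning to $\mathbb C^n$.) The columns of $[W_1,W_2]$ form an orthonormal basis of $\operatorname{im}P'$. Delete columns of $W_2$, or append zero columns with arbitrary labels, to obtain a matrix $W$ with $n$ columns. By (5.10), at most $Cw$ columns are involved, and $\|W^*PW-I\|_2^2\le Cw$.

Let $\Theta$ be a unitary polar factor of $J^*W$. Since $|t-1|\le|t^2-1|$ for $t\ge0$,
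$$\|J\Theta-W\|_2\le\|\Theta-J^*W\|_2+\|(P-P')W\|_2\le C\sqrt w .$$

Let $\mathcal F'$ consist of the columns of $\Theta$. Those belonging to $\mathcal E_1$ keep their indices and their original, unrounded labels. The other $\operatorname{rank}S$ columns take the remaining indices and their new labels. Since $\|W_1-Z|_{\mathcal E_1}\|_2^2\le C\beta$, it follows that $d(\mathcal F,\mathcal F')^2\le C\beta$.

Finally, $W$ is the sum of a map of bandwidth $2$ and a small map. By (5.9), and by (5.8) applied to $\mathcal F'$,
$$B(\mathcal F',r+2)\le Cr^{-4}(b+w)+Cw\qquad(r\ge2).$$
Choose $L=r+2$ with $Cr^{-4}\le1/(2L^2)$. Every step uses $n^{O(1)}$ operations on matrices of order $n^{O(1)}$. $\square$

### 5.5. Proof of the Second Inequality

**Theorem 5.9.** *Let $\ell_0>0$, and let $m\ge0$ be an integer with $L^m\ell_0\ge2\|A\|$. Then $m$ applications of Lemma 5.8 produce a normal $N$ with*
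$$\|A-N\|_2^2\le C\bigl(n\ell_0^2+\Omega(A)\bigr).$$
*Consequently every $A$ satisfies $\mu(A)\le C\nu(A)$.*

*Proof.* Put $\ell_j=L^j\ell_0$. The value of $w$ for $A/\ell_j$ is
$$w_j=\ell_j^{-2}\int_{\ell_j}^{2\ell_j}\tau_\ell(A)\,\frac{d\ell}\ell,\qquad\text{so}\qquad\sum_j\ell_j^2w_j\le\Omega(A).$$
Start from any labelled basis $\mathcal F_0$. Obtain $\mathcal F_{j+1}$ from $\mathcal F_j$ by Lemma 5.8, rescaled by $\ell_j$. With $b_j=B(\mathcal F_j,\ell_j)$,
$$\ell_{j+1}^2b_{j+1}\le\tfrac12\ell_j^2b_j+C\ell_j^2w_j,\qquad\text{whence}\qquad\sum_{j\le m}\ell_j^2b_j\le C\bigl(n\ell_0^2+\Omega(A)\bigr).$$

Later steps disturb the earlier scales, but summably. By (5.7),
$$\ell_j\,B(\mathcal F_m,\ell_j)^{1/2}\le C\sum_{k=j}^mL^{j-k}\,\ell_k(b_k+w_k)^{1/2}.$$
Young's convolution inequality gives $\sum_{j\le m}\ell_j^2B(\mathcal F_m,\ell_j)\le C(n\ell_0^2+\Omega(A))$.

Move each coordinate of each label of $\mathcal F_m$ to the nearest point of $[-\|A\|,\|A\|]$. This does not increase $B$, and it makes $B$ vanish for $r\ge\ell_m$. Since $B$ decreases with $r$, formula (5.6) gives
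$$\|A-N\|_2^2\le2n\ell_0^2+\sum_{j<m}\ell_{j+1}^2B(\mathcal F_m,\ell_j)\le C\bigl(n\ell_0^2+\Omega(A)\bigr).$$

Letting $\ell_0\to0$ proves $\mu(A)^2\le C\Omega(A)$. Apply this to $e^{i\theta}A$, which has the same $\mu$, and integrate in $\theta$. $\square$

Theorems 3.4, 4.2, and 5.9 together prove Theorem 2.4.

## 6. Construction of a Nearly Minimal Perturbation

It remains to choose a starting scale and a direction.

*Proof of Theorem 2.5.* A nearest normal matrix is the diagonal part of $A$ in some orthonormal basis, so its norm is at most $\|A\|$. Hence $\|F(A)\|_2\le4\|A\|\mu(A)$. The choice
$$\ell_0=\frac{\|F(A)\|_2}{4\sqrt n\,\|A\|}$$
gives $n\ell_0^2\le\mu(A)^2$. Theorem 5.9 then needs $O\bigl(\log(2n\|A\|^2/\|F(A)\|_2)\bigr)$ steps.

Let $M=2n^2$, and consider the $M$ equally spaced angles $\theta=\pi t/(2M)$, $0\le t<M$. For each unordered pair $j,k$ in (3.7), at most two of these angles lie less than one spacing from $-\theta_{jk}$ modulo $\pi/2$. After all such angles are discarded, at least $M/2$ remain.

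Since $\kappa(\theta)\le C\log(e/|\sin2\theta|)$, the sum of $\kappa(\theta+\theta_{jk})$ over the remaining angles is at most $C\sum_{t=1}^M\log(eM/t)\le CM$. By (3.7), one of these angles has $\Omega(e^{i\theta}A)\le C\mu(A)^2$.

Run the construction of Theorem 5.9 on $e^{i\theta}A$ for all $M$ angles, undo the rotations, and return the result nearest to $A$. $\square$

## 7. Summary and Direct Sums

For every complex square matrix, within factors independent of its order,
$$\min_{N\text{ normal}}\|A-N\|_2^2\ \asymp\ \frac1{8\pi^4}\int_0^{2\pi}\!\!\int_0^\infty\!\!\iint_{\mathbb R^2}\bigl|\operatorname{tr}(I-UVU^*V^*)\bigr|\,dx\,dy\,\frac{d\ell}\ell\,d\theta,$$
where $U,V$ are the Cayley transforms of the Hermitian parts of $e^{i\theta}A$. The ratio tends to one at normal matrices with distinct eigenvalues.

The trace is additive over direct sums, whereas a minimal perturbation may couple the summands. The formula limits what such coupling can gain.

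**Corollary 7.1 (Direct sums).** *There is an absolute $C$ such that, for all square $A,B$, all normal $N$, and all $k\ge1$,*
$$\sqrt k\,\mu(A)\le C\mu(\underbrace{A\oplus\dots\oplus A}_{k}\oplus N),\qquad\mu(A\oplus A^T)\le C\mu(A\oplus B).$$

*Proof.* For the first inequality, $\nu$ of the direct sum is exactly $\sqrt k\,\nu(A)$. For the second, transposing $A$ conjugates $\operatorname{tr}(I-K)$, so the integrand for $A\oplus A^T$ is $2\operatorname{Re}\operatorname{tr}(I-K(A))$. The real part for $B$ is nonnegative. Hence $\nu(A\oplus A^T)^2\le2\nu(A\oplus B)^2$. Apply Theorem 2.4. $\square$

## Appendix. Nomenclature and Notation

1. The **commutator** is $[X,Y]=XY-YX$. For a matrix, $\operatorname{Re}H=(H+H^*)/2$ and $|H|=(H^*H)^{1/2}$. Scalars stand for multiples of the identity.
2. The **Schatten norm** $\|H\|_p$ is the $p$-norm of the singular values.
3. **Projections** are orthogonal. The spectral projection of $X$ for a set $S$ is $1_S(X)$, and $1_{|X-x|>r}$ is the one for $\{t:|t-x|>r\}$.
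4. The **derivative** of $F$ at $A$ in the direction $E$ is $DF(A)E$.
5. The continuous functions **vanishing at infinity** on a space $\Sigma$ form $C_0(\Sigma)$.
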